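# Quadratic Lyapunov Functions for Consensus Seeking: Sharp Conditioning Bounds on Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how well conditioned a solution of the degenerate algebraic Lyapunov equation for consensus can be made. Consider fixed, strongly connected digraphs with $n$ agents, in which the total weight used by any agent is at most $\rho\ge2$ times the smallest link weight. The best solution has worst-case condition number of order $n\min\{n,\sqrt{n\ln\rho}\}$. Thus the order is $n^2$ for unrestricted weights, and $n^{3/2}$ for unit weights and bounded degrees. When link noises may be correlated, the same number is the largest factor by which the noise power can grow without any increase in the asymptotic disagreement covariance.**

## I. INTRODUCTION

Convergence proofs for consensus algorithms with measurement noise often rest on a quadratic Lyapunov function. For symmetric weights, the squared Euclidean distance to agreement is such a function. On a digraph this distance can increase even without noise. Huang and Manton [5] dealt with strongly connected digraphs by solving a degenerate algebraic Lyapunov equation $QB+B^\top Q=-D$, and they derived mean square consensus from the decay of $Ex_t^\top Qx_t$.

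For a qualitative result, any admissible $D$ will do. A quantitative result requires a comparison between $x^\top Qx$ and the Euclidean disagreement, and this costs the condition number of $Q$. The usual choices can be very poor. If $D$ is the orthogonal projection away from agreement, the cost is at least the ratio of the fastest decay rate of $B$ to the slowest. If $Q$ represents the variance under the invariant distribution $\pi$, the usual comparison costs $\max_i\pi_i/\min_i\pi_i$. Liang *et al.* [7] study this ratio in decentralized optimization and show that it can be exponential in the number $n$ of agents. For switching graphs, a common quadratic Lyapunov function need not exist at all [10]. We ask how good the best one is for a fixed graph.

For general stable matrices, this is the problem of similarity to a contraction. Paulsen [11] identified the optimal constant in terms of matrix-valued functions, and McCarthy and Schwartz [8] obtained lower bounds from badly conditioned families of spectral projections. The relation between quadratic estimates and true transient peaks is studied in [4] and, recently, in [15]. Nikolski [9] bounded functions of power bounded matrices by interpolation, and Szehr, Reeb and Wolf [12] applied that method to Markov chains. In our setting, these tools and the impulse response estimate of Boyd and Doyle [2] give $O(n^3)$; see the remark after Lemma 7. We are not aware of an earlier sharp bound for consensus matrices.

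In this paper we find the worst-case order for fixed strongly connected digraphs, jointly in $n$ and the weight ratio $\rho\ge2$. First, we construct networks on which every solution $Q$ has condition number at least a constant times $n\min\{n,\sqrt{n\ln\rho}\}$. Next, we prove that this order is always attainable. The new ingredients in the upper bound are a first passage decomposition of the associated Markov chain and a reduction of the interpolation degree by counting spanning trees. Finally, we apply the bounds to the stochastic approximation algorithm of [5].

## II. THE PROBLEM FORMULATION

Let $G$ be a digraph without loops on $\{1,\dots,n\}$, $n\ge2$, and let $\mathcal N_i$ be the set of agents observed by agent $i$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the spectral norm. Put $1_n=(1,\dots,1)^\top$ and $J=I-1_n1_n^\top/n$. The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

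### A. The Consensus Algorithm

Agent $i$ gives weight $b_{ij}>0$ to each $j\in\mathcal N_i$. Set $b_{ii}=\sum_{j\in\mathcal N_i}b_{ij}$. Let $B$ have the entries $b_{ij}$ for $j\in\mathcal N_i$, the diagonal entries $-b_{ii}$, and zeros elsewhere. The algorithm of [5] is

$$x_{t+1}=(I+a_tB)x_t+a_t\tilde w_t,\qquad \tilde w_t^i=\sum_{j\in\mathcal N_i}b_{ij}w_t^{ij},\tag{1}$$

where $a_t$ is the step size and $w_t^{ij}$ is the noise on a link. Throughout the paper we assume:

(**A1**) $G$ is strongly connected. □

Under (A1), zero is a simple eigenvalue of $B$, and the other eigenvalues have negative real parts [5, Lemma 4]. Define

$$b^*=\max_ib_{ii},\qquad \rho(B)=b^*\Big/\min_{i,\ j\in\mathcal N_i}b_{ij}.$$

For unit weights $b_{ij}=1$, and for equal neighbor weights $b_{ij}=1/|\mathcal N_i|$, the ratio $\rho(B)$ is the largest number of neighbors of an agent.

### B. The Degenerate Lyapunov Equation

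Let $\mathscr D$ be the set of symmetric positive semidefinite matrices with null space $\mathrm{span}\{1_n\}$. By [5, Theorem 5], for each $D\in\mathscr D$ the equation

$$QB+B^\top Q=-D\tag{2}$$

has exactly one solution $Q\in\mathscr D$.

*Definition 1:* For $Q\in\mathscr D$, let $\mathrm{cond}(Q)$ be the ratio of its largest eigenvalue to its smallest positive eigenvalue. Let $\kappa(B)$ be the infimum of $\mathrm{cond}(Q)$ over all pairs $Q,D\in\mathscr D$ satisfying (2). □

We shall compare $\kappa(B)$ with

$$\Phi(n,\rho)=n\min\{n,\sqrt{n\ln\rho}\},\qquad\rho\ge2 .$$

## III. THE LOWER BOUND

The idea of using widely separated time scales to constrain a quadratic Lyapunov function goes back to [8]. Our task is to realize as many scales as possible with few agents and bounded weights.

*Lemma 2:* Let $s_1,\dots,s_m>0$ satisfy $s_{k+1}=2^{-12}s_k$, and put

$$f(z)=\sum_{k=1}^m(-1)^k\frac{s_k}{s_k-z}.$$

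If $Q,D\in\mathscr D$ satisfy (2) and $x=f(B)y$, then $x^\top Qx\le16\,y^\top Qy$.

*Proof:* Let $\mathrm{Re}\,z\le0$, so that $|s_k-z|\ge\max\{s_k,|z|\}$. If $s_k\ge|z|$, the $k$th term differs from $(-1)^k$ by at most $|z|/s_k$. These indices form an initial segment. Every other term has modulus at most $s_k/|z|$. Hence $|f(z)|\le1+2/(1-2^{-12})<4$.

By (2), $B$ is dissipative on $\mathbb C^n/\mathrm{span}\{1_n\}$ with the inner product defined by $Q$. In its half-plane form, von Neumann's inequality [14] bounds the norm of a rational function of a dissipative matrix by the supremum of that function on $\mathrm{Re}\,z\le0$. The lemma follows. □

We describe the networks through the continuous time Markov chain $\xi$ with generator $B$. It moves from $i$ to $j\in\mathcal N_i$ at rate $b_{ij}$. Let $n$ be large, fix an integer $p\ge1$, and set

$$m=\Big\lfloor\tfrac1{32}\min\{n,\sqrt{np}\}\Big\rfloor,\qquad \nu_k=p+\lceil\log_2n\rceil+12k,\qquad\theta_k=2^{-\nu_k},$$

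where $0\le k\le m+1$.

For $1\le k\le m+1$, *trap* $k$ consists of a base $o_k$, a row of $\lceil\nu_k/p\rceil$ gates, and some return nodes. Assign to each gate an exponent in $\{1,\dots,p\}$, so that the first exponent is $p$ and their sum is $\nu_k$. The base leads to the first gate. From a gate with exponent $q$ the chain advances with probability $2^{-q}$, and otherwise it moves to a return node. Each return node leads to the base. Advancing from the last gate means leaving the trap.

We use two implementations.

* **Weighted.** Each trap has one return node. A gate with exponent $q$ gives weight $1$ to its successor and weight $2^q-1$ to the return node.
* **Unweighted.** Each trap has $2^p-1$ return nodes. The neighbors of a gate with exponent $q$ are its successor and $2^q-1$ return nodes. We use either unit weights or equal neighbor weights.

Divide the remaining nodes as evenly as possible between two directed paths $\mathcal I$ and $\mathcal O$. Connect the parts so that the chain visits them in the cyclic order

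$$\mathcal I,\ \text{trap }1,\ \dots,\ \text{trap }m,\ \mathcal O,\ \text{trap }m+1,$$

entering each trap at its base. Every node other than a gate has a single neighbor, with weight $1$. The digraph is strongly connected, and all mean holding times are at most $1$.

We check that there are enough nodes. Since $m\ge\lfloor\sqrt n/32\rfloor$, a weighted trap has at most $4+13m/p$ nodes for large $n$. The weighted traps together therefore have at most

$$8m+26m^2/p\le0.28\,n$$

nodes. We use the unweighted implementation only when $2^p\le n^{1/4}$, and it then needs $O(n^{3/4}\sqrt{\ln n})$ more nodes. So there is an absolute $n_0$ such that, for $n\ge n_0$, both paths have at least $n/4$ nodes.

Let $y$ have the entry $(-1)^k$ at $o_k$ for $1\le k\le m$, and zeros elsewhere. Put $s_k=64\,\theta_k$ and

$$g^k=(-1)^ks_k(s_kI-B)^{-1}y,\qquad1\le k\le m .$$

*Lemma 3:* We have $g^k_i\ge1/8$ for $i\in\mathcal I$, and $|g_i^k|\le64^{-3}$ for $i\in\mathcal O$.

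*Proof:* Let $\tau$ be an exponential time of rate $s_k$, independent of $\xi$. Then $g_i^k=(-1)^kE_i\,y_{\xi_\tau}$.

An *attempt* in trap $l$ starts on arrival at $o_l$ and ends when the chain returns to $o_l$ or leaves the trap. It ends by leaving with probability $\theta_l$. Its mean duration is at most $4$, with $1$ from the base, at most $2$ from the gates, and at most $1$ from a return node. Hence the mean time to cross trap $l$ is at most $4/\theta_l$. The total time spent at $o_l$ during a crossing is exponential with rate $\theta_l$.

Let $i\in\mathcal I$, and let $\sigma$ be the hitting time of $o_k$. Since $n\le1/\theta_0$,

$$E_i\sigma\le4\sum_{l=0}^{k-1}\theta_l^{-1}\le\frac5{\theta_{k-1}},\qquad P_i(\tau<\sigma)\le s_kE_i\sigma\le\frac5{64}.$$

The probability of completing a crossing of trap $k$ before $\tau$ is at most $\theta_k/s_k=1/64$. Thus $\xi_\tau$ lies outside trap $k$ with probability at most $6/64$.

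Let $\varphi=P_{o_k}(\xi_\tau=o_k)$. Suppose the chain leaves $o_k$ before $\tau$. It then returns before $\tau$, within the same attempt, with probability at least $1-\theta_k-3s_k$. By the Markov property,

$$\varphi\ge\frac{s_k}{1+s_k}+\frac{1-\theta_k-3s_k}{1+s_k}\,\varphi .$$

This gives $\varphi\ge s_k/(4s_k+\theta_k)=64/257$, and hence

$$g_i^k\ge\frac{59}{64}\cdot\frac{64}{257}-\frac6{64}>\frac18 .$$

Starting in $\mathcal O$, the chain must cross trap $m+1$ to reach the support of $y$. It does so before $\tau$ with probability at most $\theta_{m+1}/s_k\le64^{-3}$. □

*Theorem 4:* (i) For all $n\ge2$ and $\rho\ge2$, there is a network satisfying (A1), with at most two neighbors per agent, such that $\rho(B)\le\rho$ and

$$\kappa(B)\ge c\,\Phi(n,\rho).$$

(ii) For all integers $2\le\Delta\le n-1$, there is a digraph satisfying (A1), with at most $\Delta$ neighbors per agent, such that

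$$\kappa(B)\ge c\,n^{3/2}\sqrt{\ln\Delta}$$

both for unit weights and for equal neighbor weights.

*Proof:* Since $\kappa(B)\ge1$, a directed cycle with unit weights covers $n<n_0$ after decreasing $c$. Let $n\ge n_0$. For (i), use the weighted implementation with $p=\lfloor\log_2\rho\rfloor$. For (ii), use the unweighted one with $p=\lfloor\log_2\min\{\Delta,n^{1/4}\}\rfloor$. Then $p\ge c\ln\rho$ and $p\ge c\ln\Delta$, respectively.

Put $x=f(B)y=\sum_kg^k$. Lemma 3 gives $x_i-x_j\ge m/9$ whenever $i\in\mathcal I$ and $j\in\mathcal O$. There are at least $n/4$ disjoint such pairs, so

$$|Jx|^2\ge\frac n4\cdot\frac12\Big(\frac m9\Big)^2=\frac{nm^2}{648}.$$

Also $|Jy|^2\le m$. By Lemma 2, every solution of (2) with $Q,D\in\mathscr D$ satisfies

$$\mathrm{cond}(Q)\ge\frac{|Jx|^2}{16|Jy|^2}\ge\frac{nm}{10368}.$$

Both assertions follow from the definition of $m$. □

*Remark:* Suppose there is no noise and $0\le a_t\le1/b^*$. A product of the matrices $I+a_tB$ is stochastic and has spectral norm at most $\sqrt n$. Hence $|Jx_t|^2\le n|Jx_0|^2$ on every network. On the networks of Theorem 4(i), the Lyapunov constant $\mathrm{cond}(Q)$ therefore exceeds the true amplification by a factor of at least $c\min\{n,\sqrt{n\ln\rho}\}$, however $D$ is chosen. □

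## IV. THE UPPER BOUND

### A. Reduction to Matrix Power Series

Lemmas 5–7 are standard in substance, and we prove them in the Appendix. Lemmas 5 and 6 give a finite dimensional version of the duality in [11], using the lurking isometry argument of Pick interpolation [1]. The bound $2d+1$ in Lemma 7 is that of [2].

For a symmetric matrix $W$, let $W=W_+-W_-$ be its decomposition into positive and negative parts.

*Lemma 5:* Let $\mathcal L$ be a linear map on symmetric matrices, with adjoint $\mathcal L^*$, and let $K\ge1$. Suppose that $\mathrm{tr}(\mathcal LZ)_+\le K\,\mathrm{tr}(\mathcal LZ)_-$ for all $Z\ge0$. Then there is $Q$ with $I\le Q\le KI$ and $\mathcal L^*Q\le0$. □

By a *series* we mean $\Gamma(z)=\sum_{t\ge0}\Gamma_tz^t$ with real $n\times n$ coefficients and $\sum_t\|\Gamma_t\|<\infty$. Write $\|\Gamma\|_\infty=\max_{|z|=1}\|\Gamma(z)\|$. For real $n\times n$ matrices $R,Y$, where $R$ has spectral radius less than one, define

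$$\Gamma[R,Y]=\sum_{t\ge0}R^tY\Gamma_t,\qquad\Psi_R(Y)=\sum_{t\ge0}R^tYY^\top(R^\top)^t .$$

We say that $\Theta$ has *order* $d\ge0$ if

$$\Theta_0=U_{22},\qquad\Theta_t=U_{21}U_{11}^{t-1}U_{12}\quad(t\ge1)$$

for an orthogonal block matrix $U=(U_{kl})$ whose diagonal blocks have sizes $d$ and $n$.

*Lemma 6:* (i) If $X=\Gamma[R,Y]$, then $\Psi_R(X)\le\|\Gamma\|_\infty^2\Psi_R(Y)$.

(ii) Suppose $\Psi_R(X)\le\Psi_R(Y)$, and let $\mathcal V\subset\mathbb R^n$ be an $R$-invariant subspace of codimension $d$. Then there is $\Theta$ of order $d$ such that the columns of $X-\Theta[R,Y]$ lie in $\mathcal V$. □

*Lemma 7:* (i) If $\Theta$ has order $d$, then

$$\|\Theta\|_\infty\le1,\qquad\sum_t\|\Theta_t\|\le2d+1,\qquad\sum_tt\|\Theta_t\|^2\le d .$$

(ii) For integers $N\ge0$ and $h\ge1$, let $v_{N,h}(t)=\min\{1,(N+h-t)_+/h\}$. For every series $\Gamma$,

$$\Big\|\sum_tv_{N,h}(t)\Gamma_tz^t\Big\|_\infty\le\big(2+\ln(1+2N/h)\big)\|\Gamma\|_\infty .\qquad\square$$

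*Remark:* Let $R$ be substochastic and $\Psi_R(X)\le\Psi_R(Y)$. Since $\|R^t\|\le\sqrt n$, Lemmas 6 and 7 give $|X|\le\sqrt n(2n+1)|Y|$. Through Lemma 5 this leads to a condition number $O(n^3)$. The rest of this section removes the excess. □

### B. A First Passage Estimate

Let $|X|_{\rm row}$ be the largest Euclidean norm of a row of $X$. Then $|X|_{\rm row}\le|X|\le\sqrt n\,|X|_{\rm row}$. Left multiplication by a substochastic matrix does not increase $|\cdot|_{\rm row}$.

*Lemma 8:* Let $R$ be substochastic with spectral radius less than one, and let $\Theta$ have order $d$.

(i) We have $|\Theta[R,Y]|_{\rm row}\le C\sqrt{d+1}\,|Y|$.

(ii) Suppose a positive vector $\mu$ satisfies $\mu^\top R\le\mu^\top$ entrywise, and $\max_j\mu_j<2^L\min_j\mu_j$ for an integer $L\ge1$. Then

$$|\Theta[R,Y]|_{\rm row}\le C\sqrt L\,\ln(2+d/L)\,|Y| .$$

*Proof:* We proceed in three steps.

*Step 1.* Let $\mu$ be any positive vector with $\mu^\top R\le\mu^\top$, and put $M=\mathrm{diag}(\mu)$. Jensen's inequality gives $R^\top MR\le M$. Let $X=\Gamma[R,Y]$ with $\|\Gamma\|_\infty\le\Lambda$. By Lemma 6(i), $Z=\Lambda^2\Psi_R(Y)-\Psi_R(X)$ is positive semidefinite. It satisfies

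$$XX^\top-\Lambda^2YY^\top=RZR^\top-Z .$$

Multiplying by $M$ and taking traces, we obtain

$$\sum_j\mu_j|X_j|^2\le\Lambda^2\sum_j\mu_j|Y_j|^2,\tag{3}$$

where $X_j,Y_j$ denote rows.

*Step 2.* Fix a node $i$ and $\eta\in(0,1]$. Let $\xi_t$ now be the discrete time chain with kernel $R$, started at $i$ and killed with the missing probability. After killing it contributes zero to all sums.

Let $S$ be a set of nodes on which $\mu$ varies by a factor of at most $2$, and let $\sigma$ be its hitting time. Obtain $Y^S$ from $Y$ by setting the rows outside $S$ to zero. Then

$$\Theta[R,Y^S]_i=E\sum_{t\ge\sigma}Y^S_{\xi_t}\Theta_t .\tag{4}$$

Set $\chi_0=0$, and $\chi_s=v_{s-1,\lfloor\eta s\rfloor+1}$ for $s\ge1$. We have $\chi_s(t)=1$ for $t<s$, and $\chi_s(t)\ne0$ for at most $\eta s$ indices $t\ge s$. Split (4) using the factors $1-\chi_\sigma(t)$ and $\chi_\sigma(t)$.

By Lemma 7, the series

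$$\Gamma^s(z)=\sum_{t\ge s}(1-\chi_s(t))\Theta_tz^{t-s}$$

satisfies $\|\Gamma^s\|_\infty\le\Lambda:=3+\ln(1+2/\eta)$. By the Markov property, the first part of (4) equals

$$\sum_{s\ge0}E\big[1_{\{\sigma=s\}}\,\Gamma^s[R,Y^S]_{\xi_s}\big].$$

On $\{\sigma=s\}$ we have $\xi_s\in S$. So (3) bounds the norm of this part by $\sqrt2\Lambda|Y^S|$.

The second part vanishes unless $1\le\sigma<\infty$, and in that case $\sum_{t\ge\sigma}\chi_\sigma(t)^2/t\le\eta$. By the Cauchy–Schwarz inequality, its norm is at most $\sqrt\eta\,r_S|Y^S|$, where

$$r_S^2=\sum_tt\|\Theta_t\|^2P(\xi_t\in S).$$

Therefore

$$|\Theta[R,Y^S]_i|\le(\sqrt2\Lambda+\sqrt\eta\,r_S)|Y^S| .\tag{5}$$

When $S$ runs over a partition of the nodes, $\sum_S|Y^S|^2=|Y|^2$. Lemma 7(i) also gives $\sum_Sr_S^2\le d$.

*Step 3.* For (ii), partition the nodes into at most $L$ sets according to the dyadic ranges of $\mu$. Summing (5) and using the Cauchy–Schwarz inequality,

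$$|\Theta[R,Y]_i|\le(\sqrt{2L}\,\Lambda+\sqrt{\eta d})|Y| .$$

The choice $\eta=L/\max\{L,d\}$ proves (ii).

For (i), take $\mu^\top=1_n^\top(I-R)^{-1}$, the partition into singletons, and $\eta=1$. Put $c_0=\sqrt2(3+\ln3)$ and $u_j=\sum_t\|\Theta_t\|P(\xi_t=j)$. By (4) and (5), node $j$ contributes at most $\beta_j|Y_j|$, where

$$\beta_j=\min\{u_j,\ c_0+r_{\{j\}}\}.$$

If $r_{\{j\}}\le c_0$, then $\beta_j^2\le2c_0u_j$. Otherwise $\beta_j^2\le4r_{\{j\}}^2$. Lemma 7(i) yields $\sum_j\beta_j^2\le2c_0(2d+1)+4d$, and (i) follows by the Cauchy–Schwarz inequality. □

### C. Counting the Slow Modes

Lemma 8(i) suffices for the bound $O(n^2)$. To use the weight ratio, we show that few modes survive for a long time. For the rest of this section, let $\rho\ge\max\{2,\rho(B)\}$ and put

$$P=I+\frac B{2b^*},\qquad H=4n\ln(2\rho),\qquad N_0=\max\{n^4,N_*\},$$

where $N_*$ is a sufficiently large absolute integer.

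*Lemma 9:* Let $R=rP$ with $0<r<1$, and let $N\ge N_0$ be an integer. There is a real $R$-invariant subspace $\mathcal V$ of codimension at most $1+H/\ln N$ such that $|R^Nv|\le|v|/n$ for all $v\in\mathcal V$.

*Proof:* Since $2P-I$ is stochastic, every eigenvalue $\lambda$ of $P$ satisfies $|2\lambda-1|\le1$. Equivalently, $|1-\lambda|^2\le1-|\lambda|^2$.

By the directed matrix tree theorem [13], the product of the nonzero eigenvalues of $I-P$ is the sum, over rooted spanning trees, of the products of the corresponding off-diagonal entries of $P$. There is at least one such tree, and each of its factors is at least $1/(2\rho)$. Hence

$$\prod_{\lambda\ne1}|1-\lambda|\ge(2\rho)^{-n}.$$

Each factor on the left is at most $1$. It is at most $N^{-1/4}$ if $1-|\lambda|^2\le N^{-1/2}$. Thus at most $1+H/\ln N$ eigenvalues of $P$, counted with multiplicity, satisfy the latter inequality. The same is then true of $R$.

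Let $\mathcal V$ be the real spectral subspace belonging to the other eigenvalues of $R$. In a complex Schur form of $R|_{\mathcal V}$, the diagonal part has norm at most $e^{-1/(2\sqrt N)}$. The strictly triangular part has norm at most $|R|\le\sqrt n$. When the $N$th power is expanded, every product with $n$ or more strictly triangular factors vanishes. Since $n\le N^{1/4}$,

$$\|R^N|_{\mathcal V}\|\le n(N\sqrt n)^ne^{-\sqrt N/4}\le\exp\big(2N^{1/4}\ln N-\sqrt N/4\big).$$

For $N\ge N_*$ this is at most $1/N\le1/n$. □

*Lemma 10:* Let $R=rP$ with $0<r<1$, and let $\|\Gamma\|_\infty\le1$. Let $N\ge N_0$ be an integer, and put $\ell=\ln N$.

(i) If $\Gamma_t=0$ for $t<N$, then $|\Gamma[R,Y]|_{\rm row}\le C\sqrt{2+H/\ell}\,|Y|$.

(ii) If $\Gamma_t=0$ for $t>2N^2$, then $|\Gamma[R,Y]|_{\rm row}\le C\sqrt\ell\,\ln(2+n)\,|Y|$.

(iii) If both conditions hold, then $|\Gamma[R,Y]|_{\rm row}\le C\sqrt\ell\,\ln(2+H/\ell^2)\,|Y|$.

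*Proof:* (i) Write $\Gamma=z^N\Gamma'$ and $X'=\Gamma'[R,Y]$. Then $\Psi_R(X')\le\Psi_R(Y)$. Lemma 6(ii) with $\mathcal V=\{0\}$, followed by Lemma 8(i), gives $|X'|\le Cn|Y|$.

Apply Lemma 6(ii) again, now with the subspace of Lemma 9. We obtain $\Theta$ of order $d\le\min\{n,1+H/\ell\}$. The matrix $X'-\Theta[R,Y]$ has norm at most $Cn|Y|$, and its columns lie in $\mathcal V$. Since $\Gamma[R,Y]=R^NX'$, Lemma 9 gives

$$|\Gamma[R,Y]|_{\rm row}\le|\Theta[R,Y]|_{\rm row}+C|Y| .\tag{6}$$

Lemma 8(i) now proves (i).

(ii) Put $q=1+1/(2N^2)$, $\tilde R=R/q$ and $\tilde\Gamma(z)=\Gamma(qz)/e$. Then $\Gamma[R,Y]=e\,\tilde\Gamma[\tilde R,Y]$. The maximum principle, applied to $z^{2N^2}\Gamma(1/z)$, gives $\|\tilde\Gamma\|_\infty\le q^{2N^2}/e\le1$.

The vector $\mu^\top=1_n^\top(I-\tilde R)^{-1}$ satisfies

$$\mu^\top\tilde R\le\mu^\top,\qquad1\le\mu_j\le n(2N^2+1).$$

Thus Lemma 8(ii) applies to $\tilde R$ with $L=\lceil6\ell\rceil$. By Lemma 6, $\tilde\Gamma[\tilde R,Y]=\Theta[\tilde R,Y]$ for some $\Theta$ of order $n$. This proves (ii).

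(iii) The pair $(\tilde R,\tilde\Gamma)$ satisfies the hypotheses of (i). So (6) holds for this pair, with some $\Theta$ of order $d\le1+H/\ell$. Apply Lemma 8(ii) with the same $L$, noting that $d/L\le1+H/\ell^2$. □

*Theorem 11:* Assume (A1), and let $\rho\ge\max\{2,\rho(B)\}$. There are $Q,D\in\mathscr D$ satisfying (2) such that

$$J\le Q\le C\,\Phi(n,\rho)\,J$$

and $(I+aB)^\top Q(I+aB)\le Q$ for all $0\le a\le1/(2b^*)$. In particular, $\kappa(B)\le C\,\Phi(n,\rho)$.

*Proof:* Fix $R=rP$ with $0<r<1$, and suppose $\Psi_R(X)\le\Psi_R(Y)$. We first prove that

$$|X|_{\rm row}\le C\min\{\sqrt n,\ H^{1/4}\}\,|Y| .\tag{7}$$

By Lemma 6(ii), $X=\Theta[R,Y]$ with $\Theta$ of order $n$. The bound $C\sqrt n\,|Y|$ follows from Lemma 8(i).

For the other bound, put $N_{k+1}=N_k^2$ and $\ell_k=\ln N_k$. Let $k_*\ge0$ be the least index with $\ell_{k_*}\ge\sqrt H$. Define

$$F^k(z)=\sum_tv_{N_k,N_k}(t)\Theta_tz^t .$$

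Lemma 7 gives $\|F^k\|_\infty\le4$. So every term of the decomposition

$$\Theta=F^0+\sum_{k<k_*}(F^{k+1}-F^k)+(\Theta-F^{k_*})$$

has supremum norm at most $8$. We estimate the contribution of each term to $|X|_{\rm row}$.

By Lemma 10(ii), the first term contributes at most $C(\ln n)^{3/2}|Y|\le CH^{1/4}|Y|$. By Lemma 10(i), the last contributes at most $C(2+\sqrt H)^{1/2}|Y|\le CH^{1/4}|Y|$. For $k=k_*-1-j$ we have $2^{-j-1}\sqrt H\le\ell_k\le2^{-j}\sqrt H$. By Lemma 10(iii), the middle terms together contribute at most

$$CH^{1/4}|Y|\sum_{j\ge0}2^{-j/2}\ln(2+4^{j+1})\le CH^{1/4}|Y| .$$

This proves (7). Hence $|X|^2\le K|Y|^2$ with $K=C\Phi(n,\rho)$, uniformly in $r$.

Now let $\mathcal LZ=RZR^\top-Z$. Given $Z\ge0$, take $X=(\mathcal LZ)_+^{1/2}$ and $Y=(\mathcal LZ)_-^{1/2}$. Then $\Psi_R(Y)-\Psi_R(X)=Z\ge0$, so the hypothesis of Lemma 5 holds. Apply that lemma and let $r\to1$ along a convergent subsequence of the resulting matrices. We obtain $\hat Q$ with

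$$I\le\hat Q\le KI,\qquad P^\top\hat QP\le\hat Q .$$

Define $Q$ by

$$x^\top Qx=\min_{u\in\mathbb R}(x-u1_n)^\top\hat Q(x-u1_n).$$

Then $J\le Q\le KJ$. Since $P1_n=1_n$, we also have $P^\top QP\le Q$. By convexity, the same inequality holds for $I+aB$ whenever $0\le a\le1/(2b^*)$.

Finally, put $D=-(QB+B^\top Q)$. Then $D1_n=0$, and expanding $P^\top QP\le Q$ gives $D\ge B^\top QB/(2b^*)$. If $x^\top Dx=0$, then $Bx\in\mathrm{span}\{1_n\}$, so $B^2x=0$. Zero is a simple eigenvalue of $B$, so $x\in\mathrm{span}\{1_n\}$. Thus $D\in\mathscr D$. □

*Remark:* The first bound in (7) uses only that $R$ is substochastic and stable. Hence every $n\times n$ stochastic matrix is similar to a Euclidean contraction by a similarity of condition number $O(n)$. Theorem 4 shows that this order is optimal. □

## V. MEAN SQUARE BEHAVIOR

In this section we use two further assumptions.

(**A2**) The vectors of link noises are i.i.d. over time, with zero mean and finite variance. They are independent of $x_0$, and $E|x_0|^2<\infty$. Noises on different links may be correlated. □

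(**A3**) $a_t=\alpha(t+1)^{-\gamma}$, where $1/2<\gamma<1$ and $0<\alpha\le1/(2b^*)$. □

We first show that the conditioning in Theorem 11 is compatible with an explicit decay rate. This gives a quantitative form of [5, Theorem 6]. Write $\mathrm{osc}(x)=\max_ix_i-\min_ix_i$. Let $t_{\rm mix}$ be the least positive integer $t$ such that $\mathrm{osc}(P^tx)\le\mathrm{osc}(x)/2$ for all $x$.

*Theorem 12:* Assume (A1)–(A3), and let $\rho\ge\max\{2,\rho(B)\}$. There is $Q$ with $J\le Q\le C\Phi(n,\rho)J$ such that $V(t)=Ex_t^\top Qx_t$ satisfies, for all $t\ge0$,

$$V(t+1)\le\Big(1-\frac{c\,b^*a_t}{t_{\rm mix}\ln n}\Big)V(t)+C\,\Phi(n,\rho)\,a_t^2E|\tilde w_t|^2 .$$

*Proof:* Take $Q_0$ from Theorem 11, so that $J\le Q_0\le KJ$ with $K\le Cn^2$. We have $|Jx|^2\le n\,\mathrm{osc}(x)^2$ and $\mathrm{osc}(x)^2\le2|Jx|^2$. Therefore $N=t_{\rm mix}\lceil\log_4(4Kn)\rceil$ satisfies $(P^N)^\top Q_0P^N\le Q_0/2$. Put

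$$Q=Q_0+\frac1N\sum_{t<N}(P^t)^\top Q_0P^t .$$

Then $Q_0\le Q\le2Q_0$, and telescoping gives $Q-P^\top QP\ge Q_0/(2N)\ge Q/(4N)$. By convexity,

$$(I+a_tB)^\top Q(I+a_tB)\le\big(1-a_tb^*/(2N)\big)Q .$$

Substitute (1) into $V(t+1)$. The cross term vanishes by (A2), and the estimate follows. □

The number $\kappa(B)$ also has a meaning that does not refer to a method of proof. Regard $\bar B=JB$ as an operator on $1_n^\perp$, where it is Hurwitz, and put $\mathcal LZ=\bar BZ+Z\bar B^\top$. Let $W=\mathrm{Cov}(J\tilde w_t)$. We call $\mathrm{tr}\,W$ the *noise power*. Every agent has an incoming link, so every $W\ge0$ on $1_n^\perp$ can occur under (A2).

Under (A1)–(A3),

$$a_t^{-1}E[Jx_tx_t^\top J]\longrightarrow\Sigma(W):=\int_0^\infty e^{s\bar B}We^{s\bar B^\top}ds,\qquad\mathcal L\Sigma(W)=-W .$$

Limits of this type are standard; see [6] for the related asymptotic normality. To verify this one, note that $a_t/a_{t+1}=1+o(a_t)$. By (1), the difference $\Xi_t$ between the normalized second moment and $\Sigma(W)$ satisfies

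$$\Xi_{t+1}=\Xi_t+a_t\mathcal L\Xi_t+o(a_t)(1+|\Xi_t|).$$

Since $\mathcal L$ is Hurwitz and $\sum_ta_t=\infty$, we get $\Xi_t\to0$.

*Theorem 13:* Under (A1),

$$\kappa(B)=\sup\Big\{\frac{\mathrm{tr}\,W_1}{\mathrm{tr}\,W_2}:\ W_1,W_2\ge0\text{ on }1_n^\perp,\ W_2\ne0,\ \Sigma(W_1)\le\Sigma(W_2)\Big\}.$$

*Proof:* Denote the supremum by $K\ge1$. If $Q,D\in\mathscr D$ satisfy (2), then $\mathrm{tr}(QW)=\mathrm{tr}(D\Sigma(W))$. So $\Sigma(W_1)\le\Sigma(W_2)$ implies $\mathrm{tr}(QW_1)\le\mathrm{tr}(QW_2)$. Hence $K\le\kappa(B)$.

Conversely, let $Z\ge0$, $W_1=(\mathcal LZ)_+$ and $W_2=(\mathcal LZ)_-$. Then $\Sigma(W_2)-\Sigma(W_1)=Z\ge0$, so $\mathrm{tr}\,W_1\le K\,\mathrm{tr}\,W_2$. This includes the case $W_2=0$, which forces $W_1=0$. Lemma 5 on $1_n^\perp$ gives $Q$ with $J\le Q\le KJ$ and $QB+B^\top Q\le0$. Adding an arbitrarily small positive multiple of any solution of (2) puts the corresponding $D$ in $\mathscr D$. Thus $\kappa(B)\le K$. □

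Together with Theorems 4 and 11, this has the following consequence under (A1)–(A3). On some networks, one noise has $cn^2$ times the power of another and yet produces no more asymptotic disagreement in any direction. On no network can the factor exceed $Cn^2$.

## VI. AN EXAMPLE

With unrestricted weights, a directed cycle already has the extremal order, and it gives an explicit constant. Let agent $k$ observe only agent $k+1$ (modulo $n$), with weight $\varepsilon^k$, $1\le k\le n$. Denote the resulting matrix by $B_\varepsilon$.

*Proposition 14:* $\liminf_{\varepsilon\to0}\kappa(B_\varepsilon)\ge\cot^2(\pi/2n)$.

*Proof:* At the time $t=\varepsilon^{1/2-k}$, the matrix $e^{tB_\varepsilon}$ tends to the projection

$$\Pi_kx=(x_k,\dots,x_k,x_{k+1},\dots,x_n)^\top .$$

Let $K$ be the lower limit in the statement. A subsequence of nearly optimal normalized solutions converges to a matrix $Q$ with $J\le Q\le KJ$ and $\Pi_k^\top Q\Pi_k\le Q$ for all $k$.

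A contractive projection in an inner product space is orthogonal. Also $\Pi_k\Pi_l=\Pi_{\max\{k,l\}}$. Hence, modulo $\mathrm{span}\{1_n\}$, the differences $\Pi_k-\Pi_{k+1}$ are mutually $Q$-orthogonal projections whose sum is the identity. It follows that

$$x^\top Qx=\sum_{k<n}c_k(x_k-x_{k+1})^2$$

for some $c_k>0$.

Take $u_k=\cos\frac{(2k-1)\pi}{2n}$ and $v_k=(-1)^k\sin\frac{(2k-1)\pi}{2n}$. Then

$$|v_k-v_{k+1}|=\cot(\pi/2n)\,|u_k-u_{k+1}|,$$

so $v^\top Qv=\cot^2(\pi/2n)\,u^\top Qu$. Since $|Jv|^2\le n/2=|Ju|^2$, we obtain $K\ge\cot^2(\pi/2n)$. □

## VII. CONCLUSIONS

For fixed strongly connected digraphs, Theorems 4 and 11 determine the worst-case conditioning of the best solution of (2), up to absolute constants.

| Class of networks with $n$ agents | Order of $\sup\kappa(B)$ |
|---|---|
| Arbitrary positive weights | $n^2$ |
| Weight ratio at most $\rho$, where $\rho\ge2$ | $n\min\{n,\sqrt{n\ln\rho}\}$ |
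| Unit or equal neighbor weights, at most $\Delta$ neighbors, $2\le\Delta<n$ | $n^{3/2}\sqrt{\ln\Delta}$ |

The lower bounds concern time-invariant quadratic Lyapunov functions and, through Theorem 13, the comparison of correlated noises. We have not determined the best constants. In particular, we do not know whether $\kappa(B)\le\cot^2(\pi/2n)$ holds for every strongly connected network.

## VIII. APPENDIX

*Proof of Lemma 5:* For symmetric $W$,

$$\min_{I\le Q\le KI}\mathrm{tr}(QW)=\mathrm{tr}\,W_+-K\,\mathrm{tr}\,W_- .$$

By hypothesis, the maximum of $\min_Q\mathrm{tr}(Q\,\mathcal LZ)$ over $Z\ge0$ with $\mathrm{tr}\,Z=1$ is nonpositive. Both sets are compact and convex, and the payoff is bilinear. The minimax theorem gives a single $Q$ with $\mathrm{tr}(Z\,\mathcal L^*Q)\le0$ for all such $Z$. □

*Proof of Lemma 6:* (i) Fix $u\in\mathbb R^n$. Put $y_s=u^\top R^sY$ for $s\ge0$ and $y_s=0$ for $s<0$. The two-sided sequence $\sum_ty_{s+t}\Gamma_t$ equals $u^\top R^sX$ for $s\ge0$. Its Fourier transform is that of $(y_s)$, multiplied on the right by $\Gamma(e^{-\mathbf i\omega})$. Parseval's identity gives

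$$\sum_{s\ge0}|u^\top R^sX|^2\le\|\Gamma\|_\infty^2\sum_{s\ge0}|u^\top R^sY|^2 .$$

(ii) The case $d=0$ is trivial. Otherwise, let $A$ be a $d\times n$ matrix with kernel $\mathcal V$. Then $AR=R_1A$, where $R_1$ has spectral radius less than one. The matrix $Z=\Psi_R(Y)-\Psi_R(X)\ge0$ satisfies

$$Z+XX^\top=RZR^\top+YY^\top .$$

Put $Z_1=(AZA^\top)^{1/2}$. The rows of $[Z_1,\ AX]$ and the rows of $[R_1Z_1,\ AY]$ have the same Gram matrix. So $[Z_1,\ AX]=[R_1Z_1,\ AY]\,U$ for an orthogonal $U$, that is,

$$Z_1=R_1Z_1U_{11}+AYU_{21},\qquad AX=R_1Z_1U_{12}+AYU_{22}.$$

Iterating the first equation gives $Z_1=\sum_tR_1^tAYU_{21}U_{11}^t$. Substitution into the second gives $AX=A\,\Theta[R,Y]$. □

*Proof of Lemma 7:* (i) Orthogonality of $U$ and telescoping give, for every $v\in\mathbb R^d$,

$$\sum_t|U_{21}U_{11}^tv|^2\le|v|^2,\qquad\sum_t|v^\top U_{11}^tU_{12}|^2\le|v|^2 .\tag{8}$$

Let $A$ be a $d\times d$ contraction. Expand it by its singular value decomposition. Then (8) and the Cauchy–Schwarz inequality give

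$$\sum_t\|U_{21}U_{11}^tAU_{11}^tU_{12}\|\le d .$$

The choices $A=I$ and $A=U_{11}$ cover the odd and the positive even coefficients of $\Theta$. Hence $\sum_t\|\Theta_t\|\le2d+1$. Two applications of (8) give

$$\sum_tt|\Theta_t|^2=\sum_{s,t\ge0}|U_{21}U_{11}^{s+t}U_{12}|^2\le\sum_t|U_{11}^tU_{12}|^2\le d .$$

For $|z|<1$ and $v\in\mathbb C^n$, put $u=(I-zU_{11})^{-1}U_{12}v$. Then $U$ maps $(zu,v)$ to $(u,\Theta(z)v)$, so $|\Theta(z)v|\le|v|$. By continuity this extends to $|z|=1$.

(ii) The new series is the convolution of $\Gamma$, on the unit circle, with the de la Vallée Poussin kernel (see, e.g., [3])

$$\sum_{t\in\mathbb Z}v_{N,h}(|t|)e^{\mathbf it\omega}=\frac{\sin(h\omega/2)\sin((2N+h)\omega/2)}{h\sin^2(\omega/2)} .$$

This kernel is even. For $0<\omega\le\pi$, its modulus is at most

$$\min\{2N+h,\ \pi/\omega,\ \pi^2/(h\omega^2)\}.$$

Splitting the integral at $\pi/(2N+h)$ and $\pi/h$ shows that its normalized $L^1$ norm is at most $2+\ln(1+2N/h)$. □

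## REFERENCES

[1] J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

[2] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems and Control Letters*, vol. 9, pp. 1–6, 1987.

[3] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer-Verlag, 1993.

[4] D. Hinrichsen, E. Plischke, and F. Wirth. State feedback stabilization with guaranteed transient bounds. *Proc. MTNS*, Notre Dame, IN, 2002.

[5] M. Huang and J. H. Manton. Stochastic approximation for consensus seeking: mean square and almost sure convergence. *Proc. 46th IEEE Conf. Decision and Control*, New Orleans, LA, Dec. 2007.

[6] M. Huang and J. H. Manton. Stochastic consensus seeking with measurement noise: convergence and asymptotic normality. *Proc. American Control Conference*, 2008.

[7] L. Liang, X. Huang, R. Xin, and K. Yuan. Understanding the influence of digraphs on decentralized optimization: effective metrics, lower bound, and optimal algorithm. arXiv:2312.04928.

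[8] C. A. McCarthy and J. Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. *Comm. Pure Appl. Math.*, vol. 18, pp. 191–201, 1965.

[9] N. Nikolski. Condition numbers of large matrices, and analytic capacities. *St. Petersburg Math. J.*, vol. 17, pp. 641–682, 2006.

[10] A. Olshevsky and J. N. Tsitsiklis. On the nonexistence of quadratic Lyapunov functions for consensus algorithms. *IEEE Trans. Automat. Control*, vol. 53, pp. 2642–2645, 2008.

[11] V. I. Paulsen. Every completely polynomially bounded operator is similar to a contraction. *J. Funct. Anal.*, vol. 55, pp. 1–17, 1984.

[12] O. Szehr, D. Reeb, and M. M. Wolf. Spectral convergence bounds for classical and quantum Markov processes. arXiv:1301.4827.

[13] W. T. Tutte. The dissection of equilateral triangles into equilateral triangles. *Proc. Cambridge Philos. Soc.*, vol. 44, pp. 463–482, 1948.

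[14] J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.*, vol. 4, pp. 258–281, 1951.

[15] Sharp similarity bounds for transient peaks of matrix powers and exponentials. Preprint, arXiv:2612.44172.
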